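# How Far Can the Birthday Estimator Be Uniformly Improved on Large Alphabets?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The birthday estimator of the moment $P_d=\sum_xp_x^d$, which underlies Rényi entropy estimation, has the least variance among unbiased estimators that use $n$ samples. We ask what fraction of this variance can be saved, at all distributions on $K$ symbols at once, when bias is allowed. For $d=2$ and $K=n^{\beta+o(1)}$, with $1<\beta\le2$ and $K=O(n^2)$, the answer is $(c_\beta+o(1))/(n^2\ln n)$. The constant $c_\beta$ is explicit, equals $12$ at $\beta=2$, and has a kink at each of the birthday thresholds $\beta=3/2,4/3,5/4,\dots$ We also allow adaptive sampling with expected sample size at most $n$. For each fixed integer $d\ge2$ and $K>n$, the fraction saved is then $O(n^{-d}+K^{1-d})$. This is tight up to a factor $\ln n$ when $n\asymp K^{1-1/d}$.

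**Keywords:** Rényi entropy; collision estimation; lower bounds; adaptive estimation; shrinkage

## 1. Introduction

### 1.1. Motivation and Background

The Rényi entropy of integer order $d\ge2$ equals $\frac1{1-d}\log_2P_d$, so estimating it amounts to estimating $P_d$ with small relative error. The standard tool is the *birthday estimator* $\widehat P_d$: the fraction of $d$-element subsets of the sample whose members all coincide.

Skorski [1] computed its variance exactly, showed that no unbiased estimator with the same sample size does better, and gave a procedure that chooses the sample size adaptively. His optimality statement covers neither biased nor adaptive procedures. We therefore look for the largest $\kappa$ for which some estimator $T$ satisfies

$$\mathbf E_p(T-P_d)^2\le(1-\kappa)\,\mathbf{Var}_p[\widehat P_d]\qquad\text{for every }p\text{ on }K\text{ symbols}.\tag{1}$$

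This number measures how far the variance formula of [1] can be improved. Our focus is $K>n$, the sublinear regime for which birthday estimators are designed.

### 1.2. Related Work

For fixed $d$ and constant accuracy, the worst-case sample size has order $K^{1-1/d}$ [2]. Recent work determines the dependence on accuracy, order and confidence [3–5]. In particular, the birthday estimator is minimax optimal up to absolute constants [5]. For $d=2$, Adar [6] gives an adaptive estimator that is optimal up to constants at every distribution. Question (1) remains open for three reasons.

1. **Constant factors.** The lower bounds in [2–6] are compatible with saving half of the variance everywhere.
2. **Degeneracy.** The Cramér–Rao bound and its sequential version [7] recover only the term $d^2(P_{2d-1}-P_d^2)/n$ of the variance. This term vanishes at uniform distributions.
3. **Growing dimension.** The classical theory of second-order admissibility [8] treats a fixed model as $n\to\infty$. Here there are more parameters than samples.

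We borrow several ideas. Bounding improvements through a differential inequality for the bias goes back to Hodges and Lehmann [9], and the link with diffusions to Brown [10]. Product priors with prescribed moments are familiar from entropy lower bounds [11]. Boas [12] observed that rapidly growing sequences are moment sequences.

### 1.3. Our Contribution

1. **The exact gain for $d=2$.** For fixed-sample estimators and $K=n^{\beta+o(1)}=O(n^2)$ with $1<\beta\le2$, we find the best $\kappa$ in (1), including its leading constant.
2. **An estimator approaching it.** The estimator corrects the count of pairs using the two highest orders of collision present in the sample.
3. **A limit for adaptive estimators of each fixed order.** For $K>n$, bias and adaptivity together gain $O(n^{-d}+K^{1-d})$. When $n\asymp K^{1-1/d}$, a fixed-sample estimator comes within a factor $O(\ln n)$ of this bound.

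### 1.4. Organization

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Basic Notation

The samples $X_1,X_2,\dots$ are independent with law $p$ on $K$ symbols. The vector $N=(N_x)$ holds the counts of the first $n$ samples, and $e_x$ is a unit vector. We write $(a)_j=a(a-1)\cdots(a-j+1)$ and

$$\theta=P_d,\qquad U=\widehat P_d=\sum_x\frac{(N_x)_d}{(n)_d},\qquad\nu=n(n-1),\qquad L=\ln n.$$

Implicit constants may depend on $d$ and on other fixed parameters, but never on $p$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Such failures are negligible in expectations of polynomially bounded quantities.

### 2.2. Variance of Birthday Estimators

**Proposition 1** ([1], Equation (8) and Proposition 3)**.** *The estimator $U$ is unbiased, and*

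$$\mathbf{Var}[U]=\binom nd^{-1}\sum_{j=1}^d\binom dj\binom{n-d}{d-j}(P_{2d-j}-\theta^2),\qquad P_{2d-j}\ge\theta^2/p_{\max}^{j-1}.$$

In particular, $\theta(1-\theta)/\binom nd\le\mathbf{Var}[U]\le\theta(1-\theta)$.

### 2.3. Uniform Gain

An estimator has *gain* $\kappa\ge0$ if it satisfies (1). It may be biased and randomized, and it may know the alphabet. Let $\kappa_d(n,K)$ be the supremum of the gains of estimators that use $n$ samples.

An *adaptive* estimator reads samples up to a stopping time $\tau$, with $\mathbf E_p\tau\le n$ for every $p$. Let $\kappa_d^{\rm ad}(n,K)\ge\kappa_d(n,K)$ be the corresponding supremum. Both quantities are unchanged if the error is measured relative to $P_d$.

### 2.4. Concentration of Counts

Multinomial counts are negatively associated, so Chernoff bounds apply to them [13]. We use the following form.

**Proposition 2.** *Let $S=\sum_xf_x(N_x)$, where each $f_x$ is nondecreasing with values in $[0,b]$. Then $\frac12\mathbf ES-bL^2\le S\le2\mathbf ES+bL^2$ w.o.p.*

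## 3. Results

### 3.1. The Exact Gain for Collision Entropy

For $1<\beta\le2$, define

$$\Lambda(\beta)=\max_{k\ge2}\frac{(2k-1)\beta-2k}{3k(k-1)}\in(0,1/3].\tag{2}$$

Comparing consecutive integers shows that the maximum is attained at $k=\lfloor\beta/(\beta-1)\rfloor$.

**Theorem 1** (Exact Gain)**.** *Let $1<\beta\le2$, $K=n^{\beta+o(1)}$ and $K=O(n^2)$. As $n\to\infty$,*

$$\kappa_2(n,K)=\frac{4+o(1)}{\Lambda(\beta)\,n^2\ln n}.$$

*For fixed $\epsilon$, Algorithm 1 has gain $\big(4(1-\epsilon)-o(1)\big)\big/\big((\Lambda(\beta)+4\epsilon)\,n^2\ln n\big)$.*

**Table 1.** The limit $c_\beta=4/\Lambda(\beta)$ of $\kappa_2(n,K)\,n^2\ln n$.

| Range of $\beta$ | $c_\beta$ |
|---|---|
| $[3/2,\,2]$ | $24/(3\beta-4)$ |
| $[4/3,\,3/2]$ | $72/(5\beta-6)$ |
| $[\frac{k+1}k,\,\frac k{k-1}]$ | $12k(k-1)/((2k-1)\beta-2k)$ |

**Algorithm 1:** CORRECTED BIRTHDAY ESTIMATOR

**Data:** counts $N$, the number $\Lambda=\Lambda(\beta)$, and $0<\epsilon<\min(\beta-1,1/10)$.

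**Result:** an estimate of $P_2$.

1. Set $J=\lceil300/\epsilon^3\rceil$, $\eta=\epsilon/J$, $f(s)=2(1-\epsilon)/s$ and $c_0=f(\Lambda+4\epsilon)$.
2. Compute $k=\max_xN_x$, $B_j=\#\{x:N_x\ge j\}$ and $C_J=\sum_x(N_x)_J$.
3. If $k=1$, set $s=\epsilon/2$.
4. If $2\le k<J$, let $s$ be $\Lambda-R+\epsilon+k\eta$ clipped to $[\epsilon/2,\Lambda+3\epsilon]$, where
$$R=\frac{k\ln(B_{k-1}+n^\eta)-(k+1)\ln B_k}{3k(k-1)L}.$$
5. If $k\ge J$, set $s=\Lambda+3\epsilon+\epsilon\ln(1+C_J)/\ln(1+(n)_J)$.
6. **Return** $U+(f(s)-c_0U)/(\nu L)$.

The impossibility half of Theorem 1 starts from the fact that any uniform gain forces an upward bias.

**Lemma 1** (Forced Bias)**.** *Let $d=2$ and $n,K\ge2$. Every $n$-sample estimator $T$ with gain $\kappa$ satisfies $\mathbf E_pT-P_2\ge\kappa(1-P_2)/2$ for all $p$. Consequently,*

$$\kappa_2(n,K)\le2\Big/\sqrt{\tbinom n2(K-1)}.$$

**Remark 1** (Origin of the Constant)**.** Informally, consider a path of distributions along which the number of $j$-fold collisions grows at exponential rate $j(j-1)$, for every order $j$ that occurs in the sample. After time $t$ on this path, the bias of an estimator satisfying (1) is at most about $2/(n^2t)$. Lemma 1 then gives a gain of at most about $4/(n^2t)$. Orders that do not occur can be held back, but log-convexity of moments forces them to appear one after another. This takes total time $\Lambda(\beta)\ln n$. The statistic $R$ estimates the remaining time, in units of $\ln n$.

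### 3.2. Adaptive Estimation

**Theorem 2** (Limit for Adaptive Estimators)**.** *For each integer $d\ge2$ there is a constant $C_d$ such that, for $K>n\ge d$,*

$$\kappa_d^{\rm ad}(n,K)\le C_d\,(n^{-d}+K^{1-d}).$$

**Theorem 3** (Gain for Every Order)**.** *For each integer $d\ge2$ there is a constant $c_d'>0$ such that, for $n\ge2d$ and $K\ge2$,*

$$\kappa_d(n,K)\ge\frac{c_d'}{(n^d+K^{d-1})\ln n}.$$

**Corollary 1** (Birthday Sample Size)**.** *For fixed $d$ and $n\asymp K^{1-1/d}$, both $\kappa_d$ and $\kappa_d^{\rm ad}$ lie between $\Omega(n^{-d}/\ln n)$ and $O(n^{-d})$.*

**Remark 2** (Comparison to Prior Work)**.** The results of [2–6] establish optimality up to constant factors. In the sense of (1), Theorem 2 establishes it up to a factor $1-O(n^{-d})$ whenever $n=O(K^{1-1/d})$. For scale, one additional sample already gains at least $1/(n+1)$, because $n\mathbf{Var}[U]$ is nonincreasing in $n$ [14].

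## 4. Conclusions

On large alphabets, the variance formula of [1] is very nearly a lower bound for biased and adaptive estimators as well, in the sense of (1). For $d=2$ and a fixed sample size, we found the remaining room exactly in the range of Theorem 1.

We have not determined the constant for $d\ge3$. Nor do we know whether adaptivity can remove the logarithm in Corollary 1.

## Appendix A. Proofs

In Appendices A.1–A.3 we take $d=2$ and put $C=\nu U=\sum_x(N_x)_2$. Averaging an estimator given the counts keeps its mean and does not increase its error. So we may write $T=U+g(N)/\nu$, and (1) becomes

$$\mathbf E_pg^2+2\,\mathbf{Cov}_p[g,C]\le-\kappa\,\mathbf{Var}_p[C].\tag{A1}$$

### Appendix A.1. Proof of Lemma 1

Write $p_x=e^{z_x}/\sum_ye^{z_y}$ and $G(z)=\mathbf E_pg$. Differentiation gives $\mathbf E[gN_x]=(\partial_x+np_x)G$ for every statistic $g$. Applying this twice and using $\sum_x\partial_xG=0$, we obtain

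$$\mathbf{Cov}_p[g,C]=\mathcal LG,\qquad\mathcal L=\sum_x(\partial_x^2+2np_x\partial_x).$$

In particular, $\mathbf{Var}[C]=\nu\mathcal L\theta$. Hence (A1) implies $\mathcal L(2G+\kappa\nu\theta)\le0$.

Let $Z_t$ be the diffusion with generator $\mathcal L$ started at $z$. Its drift is bounded and Lipschitz, and Dynkin's formula gives

$$2G(z)+\kappa\nu\theta(z)\ge2\,\mathbf EG(Z_t)+\kappa\nu\,\mathbf E\theta(Z_t).$$

Proposition 1 gives $\mathcal L\theta\ge2\theta(1-\theta)\ge2(1-\theta)/K$, so $\mathbf E\theta(Z_t)\to1$. The squared bias is at most the mean squared error, so $|G|\le\nu\sqrt{1-\theta}$ and $\mathbf EG(Z_t)\to0$. Thus $G\ge\kappa\nu(1-\theta)/2$. This extends by continuity to all $p$.

At the uniform distribution, the squared bias is at most $\mathbf{Var}[U]=K^{-1}(1-K^{-1})/\binom n2$. The second claim follows. □

### Appendix A.2. Proof of Theorem 1: No Estimator Gains More

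Let $T$ have gain $\kappa$. Clipping $T$ to $[0,1]$, we may assume $|g|\le\nu$. We may also assume $\nu\kappa\ge1/L$, since otherwise there is nothing to prove. Fix $1<\beta'<\beta$ and $0<\epsilon<\Lambda(\beta')$.

#### Appendix A.2.1. A Path of Exponents

We define numbers $\xi_j(s)$ for $j\ge0$ and $0\le s\le\Lambda(\beta')-\epsilon$. Start from $\xi_j(0)=\beta'-j(\beta'-1)$, in stage $k=\lfloor\beta'/(\beta'-1)\rfloor$. During stage $k$, let

$$\xi_j'=j(j-1)\quad(j\le k),\qquad\xi_j=\xi_k-(j-k)(\xi_{k-1}-\xi_k)\quad(j>k).$$

Pass to stage $k+1$ when $\xi_{k+1}$ reaches $0$. The sequence $(\xi_j)$ stays convex, with $\xi_0=\beta'$, $\xi_1=1$ and $\xi_k\ge0\ge\xi_{k+1}$.

Consider

$$R=\frac{k\xi_{k-1}-(k+1)\xi_k}{3k(k-1)}.$$

It starts at $\Lambda(\beta')$ and has derivative $\frac{k-2}3-\frac{k+1}3=-1$. At the end of stage $k$ we have $\xi_{k-1}=2\xi_k$, so the formulas for stages $k$ and $k+1$ both give $\xi_k/(3k)$. Therefore $R=\Lambda(\beta')-s\ge\epsilon$, and

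$$1>\xi_0-\xi_1\ge\xi_{k-1}-\xi_k\ge3(k-1)R\ge3(k-1)\epsilon.$$

So only stages $k\le1+1/(3\epsilon)$ occur, and the path is well defined. Moreover, $\xi_{j+1}-\xi_j\le-3\epsilon$ for all $j$.

#### Appendix A.2.2. A Path of Priors

**Proposition A1** (Moment Sequences)**.** *For each $q$ there is a $\Gamma$ with the following property. If $a_0,\dots,a_{2q-1}>0$ and the ratios $r_j=a_{j+1}/a_j$ satisfy $r_{j+1}\ge\Gamma r_j$, then the $a_j$ are the moments of a positive measure on $(0,2r_{2q-2}]$.*

**Proof.** For $0\le i<q$, place mass $u_ia_{2i}r_{2i}^{-2i}$ at the point $v_ir_{2i}$. The moment equations are

$$\sum_iu_iv_i^jE_{ij}=1,\qquad E_{ij}=a_{2i}r_{2i}^{j-2i}/a_j.$$

Here $E_{ij}=1$ for $j\in\{2i,2i+1\}$, and $E_{ij}\le1/\Gamma$ otherwise. If the latter entries are replaced by zero, then $u_i=v_i=1$ is a solution with invertible Jacobian. For large $\Gamma$, the implicit function theorem gives a solution with $u_i,v_i\in[1/2,2]$. □

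Fix an even $J\ge10/\epsilon$ and let $\rho=n^{\beta'}/K=n^{-\Omega(1)}$. For $0\le t\le t_*=(\Lambda(\beta')-\epsilon)L$ and $j\le J+3$, put

$$b_j(t)=L^{j(j-1)/2}\rho^{j-1}n^{\xi_j(t/L)}/K.$$

Then $b_0=1$ and $b_1=n/K$. The ratios $b_{j+1}/b_j$ are $o(n^{-3\epsilon})$, and each is at least $L$ times the preceding one. In stage $k$ we have $Kb_{k+1}=n^{-\Omega(1)}$.

These moments need a small correction. Consider a vector $a$ with all $a_j/b_j\in[1/2,2]$. Put $\hat a_j=v^ja_j$, with $v$ chosen so that the law on $\{0,\dots,J\}$ proportional to $\hat a_j/j!$ has mean $n/K$. For large $n$, this $v$ is unique, smooth in $a$, and lies in $[1/5,5]$. Define

$$m=K\,\frac{\sum_{j\le J}\hat a_{j+2}/j!}{\sum_{j\le J}\hat a_j/j!},\qquad\varphi_j(a)=\frac{n-1}n\cdot\frac{\hat a_{j+2}-2(m/n)\hat a_{j+1}}{\hat a_j}.$$

Let $a(t)$ start at $b(0)$ and solve

$$(\ln a_j)'=(\ln b_j)'-\varphi_j(a)\quad(j\le J),\qquad a_j=b_j\quad(j>J).\tag{A2}$$

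Since $\varphi_j=O(n^{-3\epsilon})$ and $t_*=O(L)$, the solution exists on $[0,t_*]$ and satisfies $a_j/b_j=1+o(1)$. By Proposition A1, the numbers $\hat a_0(t),\dots,\hat a_{J+3}(t)$ are the moments of a measure $\mu_t$ on $(0,n^{-3\epsilon}]$.

Draw independent weights $y_x$ from the law proportional to $e^y\mu_t(dy)$. Draw independent Poisson counts $N_x$ with means $y_x$, and condition on $\sum_xN_x=n$. In this model:

- given $y$, the vector $N$ is multinomial with $p=y/\sum_xy_x$;
- given $N$, the weight $y_x$ has law proportional to $y^{N_x}\mu_t(dy)$.

Before conditioning, the sums $\sum y_x$ and $\sum y_x^2$ have means $n+o(1)$ and $m+o(1)$, because truncating the exponential series at $J$ costs $O(n^{-30})$ per symbol. Bernstein's inequality gives, w.o.p.,

$$\Big|\sum y_x-n\Big|\le n^{1/2-\epsilon},\qquad\Big|\sum y_x^2-m\Big|\le n^{1/2}.\tag{A3}$$

The probability $\mathbf P[\sum N_x=n\mid y]$ is always $O(n^{-1/2})$, and it is $\Omega(n^{-1/2})$ under (A3). So conditioning multiplies the density of $y$ by at most a constant, and (A3) still holds w.o.p.

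#### Appendix A.2.3. The Differential Inequality

Expand $\theta=\sum y_x^2/(\sum y_x)^2$ using (A3) and $\sum y_x^2=O(n)$. This gives, w.o.p.,

$$\nu\theta=\frac{n-1}n\sum_x\Big(y_x^2-\frac{2m}ny_x\Big)+\text{const}+O(n^{-\epsilon}).\tag{A4}$$

Here and below, "const" denotes a nonrandom quantity. When $\max N_x\le J$, the conditional mean given $N$ of the first term on the right is $\sum_x\varphi_{N_x}$.

Under (A3), the event $\max N_x>J$ has probability at most $\sum_x(np_x)^{J+1}\le n^{-20}$. Conditioned on its complement, $N$ has the law

$$Q_t(N)\propto\prod_xa_{N_x}(t)/N_x!,$$

because the factor $v^n$ cancels.

In stage $k$, let $Z=\#\{x:N_x>k\}$. Given $p$, we have $\mathbf EZ^2\le h+h^2$, where $h=\sum_x(np_x)^{k+1}$. The sum $\sum y_x^{k+1}$ has first and second moments $O(Kb_{k+1})$. Hence $\mathbf EZ^2=n^{-\Omega(1)}$.

On the support of $Q_t$, we have $\sum_x(\ln b_{N_x})'=C+O(Z)$. Together with (A2) and (A4), this yields

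$$\partial_t\ln Q_t(N)=C-\mathbf E[\nu\theta\mid N]+\text{const}+\zeta,\qquad\|\zeta\|_2\le n^{-c},$$

for some $c>0$, uniformly in $t$.

Put $\psi(t)=\mathbf E_{Q_t}g$, so that $\psi'=\mathbf{Cov}_{Q_t}[g,\partial_t\ln Q_t]$. Replacing $Q_t$ by the full law of $N$ changes the moments below by $O(n^{-15})$. Under the full law, $C-\mathbf E[\nu\theta\mid N]$ has mean zero. Its covariance with $g$ is therefore $\mathbf E[g(C-\nu\theta)]$, which is at most $-\frac12\mathbf Eg^2$ by (A1). By the Cauchy–Schwarz inequality,

$$\psi'\le-\tfrac12\mathbf E_{Q_t}g^2+n^{-c}\sqrt{\mathbf E_{Q_t}g^2}+O(n^{-15})\le-(\tfrac12-o(1))\psi^2+n^{-\Omega(1)}.$$

Since $\theta=o(1)$ w.o.p., Lemma 1 gives $\psi\ge(1-o(1))\nu\kappa/2\ge1/(3L)$. It follows that $(1/\psi)'\ge\frac12-o(1)$, so $\psi(t_*)\le(2+o(1))/t_*$. Thus

$$\nu\kappa\le\frac{4+o(1)}{(\Lambda(\beta')-\epsilon)L}.$$

Let $\epsilon\to0$ and $\beta'\to\beta$. □

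### Appendix A.3. Proof of Theorem 1: Analysis of Algorithm 1

We now use the notation of Algorithm 1. Write $A(N)=f(s)$, and define it by the same rules for count vectors of total $n-1$. We have $1\le c_0\le A\le4/\epsilon$, and $|f'|\ge1$ on the range of $s$.

Split $A=A_1+A_2$, where $A_1=F(C_J)$ and

$$F(u)=f\Big(\Lambda+3\epsilon+\epsilon\frac{\ln(1+u)}{\ln(1+(n)_J)}\Big),\qquad-F'(u)\ge\frac{\epsilon}{JL(1+u)}\quad(0\le u\le(n)_J).\tag{A5}$$

Then $A_2\ge0$, and $A_2=0$ when $k\ge J$. With $g=(A-c_0U)/L$,

$$-\mathbf Eg^2-2\mathbf{Cov}[g,C]=\frac{2c_0}{\nu L}\mathbf{Var}[C]-\frac{2L\,\mathbf{Cov}[A,C]+\mathbf E(A-c_0U)^2}{L^2}.\tag{A6}$$

The first term is the claimed gain. We show that the last numerator is nonpositive for $\theta\le1/2$, and at most $O(1-\theta)$ for $\theta>1/2$. This suffices, since in the second case $\mathbf{Var}[C]/\nu\ge1-\theta$.

#### Appendix A.3.1. A Covariance Identity

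Put $\lambda_x=np_x$ and $m_j=\sum_x\lambda_x^j$, with $m_0=K$. The sequence $(m_j)$ is log-convex, and $m_1=n$. Let $N'$ count the first $n-1$ samples. For a statistic $H$, write $\Delta_xH=H(N'+e_x)-H(N')$.

Split $\mathbf 1(X_1=X_n)-\theta$ into $\mathbf 1(X_1=X_n)-p_{X_1}$ and $p_{X_1}-\theta$. Exchangeability then gives

$$\mathbf{Cov}[H,C]=n\,\mathbf E\,\mathbf{Cov}_{X\sim p}\big[N'_X+(n-1)p_X,\ \Delta_XH\big].\tag{A7}$$

Since $\mathbf P[X_n=x\mid N]=N_x/n$, we also have

$$\mathbf E\sum_x\lambda_xN'_x\Delta_xH=-\mathbf E\,\mathcal DH,\qquad\mathcal DH=\sum_x(N_x)_2\big(H(N-e_x)-H(N)\big).\tag{A8}$$

#### Appendix A.3.2. The Term $A_1$

The quantity $\delta_x=-\Delta_xA_1$ equals $F(u)-F(u+J(N'_x)_{J-1})$, with $u=C_J(N')$. It is nondecreasing in $N'_x$ and vanishes unless $N'_x\ge J-1$.

If $p_x\ge p_y$, a configuration with $N'_x>N'_y$ is at least as likely as the one with these two counts swapped. Hence $\mathbf E\delta_x\ge\mathbf E\delta_y$, so $\mathbf E\,\mathbf{Cov}_X[p_X,\delta_X]\ge0$. By (A7),

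$$-\mathbf{Cov}[A_1,C]\ge n\,\mathbf E\,\mathbf{Cov}_X[N'_X,\delta_X]\ge0,\tag{A9}$$

where the inner covariance is nonnegative for every $N'$. We claim that for $\theta\le1/2$,

$$-L\,\mathbf{Cov}[A_1,C]\ge\frac{\epsilon(J-1)}{16}\,\mathbf P[k\ge J]-o(1).\tag{A10}$$

*Case $n\theta\le1/4$.* The sum $\sum_yp_yN'_y=\sum_{i<n}p_{X_i}$ has mean at most $1/4$ and terms at most $n^{-1/2}$. It is thus at most $1$ w.o.p., and then $n\,\mathbf{Cov}_X[N'_X,\delta_X]\ge\frac12\sum_x\lambda_xN'_x\delta_x$. By (A5),

$$\mathcal DA_1\ge\frac\epsilon L\cdot\frac{\sum_x(N_x-1)(N_x)_J}{1+C_J}\ge\frac{\epsilon(J-1)}{2L}\,\mathbf 1(k\ge J).$$

Now (A10) follows from (A8) and (A9).

*Case $n\theta>1/4$.* Log-convexity gives $m_J=\Omega(n)$. W.o.p., symbols with $\lambda_x\ge L^3$ have $N'_x\le(1+o(1))\lambda_x$, and all others have $N'_x\le2L^3$. Apply Proposition 2 to the latter symbols, with their counts truncated at $2L^3$. We obtain $1+C_J(N'+e_x)\le4m_J$ for all $x$, w.o.p. On this event, (A5) gives

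$$\mathbf{Cov}_X[N'_X,\delta_X]\ge\frac{\epsilon}{4Lm_J}\mathbf{Cov}_X[N'_X,(N'_X)_{J-1}].$$

By the formula for multinomial factorial moments,

$$n\,\mathbf E\,\mathbf{Cov}_X[N'_X,(N'_X)_{J-1}]=(n)_{J+1}(P_{J+1}-P_2P_J)+(J-1)(n)_J(P_J-P_{J+1}).$$

The first term is nonnegative. The second is at least $(1-o(1))(J-1)(1-p_{\max})m_J$, and $1-p_{\max}\ge1-2^{-1/2}>1/4$. This proves (A10).

#### Appendix A.3.3. The Term $A_2$

We claim that

$$-2L\,\mathbf{Cov}[A_2,C]\ge\frac{\mathbf E[A^2;\,k<J]}{1-\epsilon}-o(1).\tag{A11}$$

If some $\lambda_x>L^2$, then $k\ge J$ w.o.p. and the claim is trivial. So assume that all $\lambda_x\le L^2$. Write $\lesssim$ and $\approx$ for relations that hold up to powers of $L$. By Proposition 2, both $N$ and $N'$ satisfy, w.o.p.,

$$1+B_j\approx1+m_j\quad(1\le j\le J),\qquad\sum_{x:N_x\ge i}\lambda_x^l\lesssim1+m_{i+l}\quad(0\le i<J,\ l=1,2).\tag{A12}$$

We work on this event. The first relation persists when one sample is added or removed.

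*No clipping occurs.* Let $2\le k<J$. As $B_{k+1}=0$, we have $m_{k+1}\lesssim1$. Log-convexity gives

$$B_k^2\lesssim B_{k-1},\qquad B_{k-1}\lesssim(K/n)B_k,\qquad B_k\gtrsim K(n/K)^k.$$

The first relation implies $R\ge-o(1)$. Since $\eta<\beta-1$, the other two imply

$$R\le\frac{2k(\beta-1)-\beta}{3k(k-1)}+o(1)\le\Lambda+o(1).$$

*A new maximum increases $s$.* Suppose that one added sample raises the maximum from $k-1$ to $k$, where $3\le k<J$. Then $B_k=1$, and $3R$ increases by at most

$$\eta+\frac{2\ln B_{k-1}-\ln B_{k-2}}{(k-2)L}+o(1)\le\eta+o(1).$$

Because of the term $k\eta$, the value $s$ increases by at least $\eta/2$. The same holds for $k=2$, where $s$ starts from $\epsilon/2$. For $k=J$, the value $A_2$ drops to zero.

*The main term.* If $k\ge J$, then $\mathcal DA_2\ge0$. Now let $2\le k<J$ and $B_k\ge2$. Only two kinds of symbols contribute to $\mathcal DA_2$:

- There are $B_k$ symbols of count $k$. Removing a sample of one of them decreases $s$ by at least $(k+1)/(3k(k-1)LB_k)$.
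- There are at most $B_{k-1}$ symbols of count $k-1$. Removing a sample of one of them increases $s$ by at most $1/(3(k-1)LB_{k-1})$.

Since $f$ is convex,

$$\mathcal DA_2\ge\frac{|f'(s)|}L\Big(\frac{k+1}3-\frac{k-2}3\Big)=\frac{A^2}{2(1-\epsilon)L}.$$

If instead $B_k=1$, the jump in $s$ gives the stronger bound $\mathcal DA_2\ge\eta-O(1/L)$.

This surplus pays for the case $k=1$, where $\mathcal DA_2=0$. To see this, let $\sigma_j$ be the elementary symmetric polynomials in $p$. Then

$$\mathbf P[k=1]=n!\,\sigma_n,\qquad\mathbf P[k=2,\,B_2=1]=\tfrac{n!}2(\sigma_{n-1}-n\sigma_n).$$

Newton's inequalities give $nK\sigma_n\le(K-n+1)\sigma_{n-1}$. So the first probability is at most $2K/\nu=O(1)$ times the second. Altogether, $2L\,\mathbf E\,\mathcal DA_2$ is at least the right side of (A11).

*The remaining terms.* By (A7) and (A8), it remains to bound from above the sum

$$\sum_x\lambda_x\big((n-1)p_x-h\big)\Delta_xA_2,\qquad h=(n-1)\theta+\sum_yp_yN'_y.$$

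Let $k$ and $B_j$ now refer to $N'$. The sum vanishes unless $k<J$. In that case $m_2/n\le(m_{k+1}/n)^{1/k}\lesssim n^{-1/J}$, so $h\lesssim n^{-1/J}$ by (A12).

The increment $\Delta_xA_2$ vanishes except in three cases, the last two of which require $k\ge2$:

- for $N'_x=k$, it is nonpositive and $O(1)$;
- for $N'_x=k-1$, it is nonpositive and $O(1/B_k)$;
- for $N'_x=k-2$, it is nonnegative and $O(1/(B_{k-1}+n^\eta))$.

Hence (A12) gives

$$\sum_x\lambda_x|\Delta_xA_2|\lesssim1,\qquad\sum_x\lambda_x^2(\Delta_xA_2)_+\lesssim\frac{\sqrt{B_{k-1}}}{B_{k-1}+n^\eta}\le n^{-\eta/2},$$

where the second sum is zero if $k=1$. The remaining terms are therefore at most $n^{-\Omega(1)}$, which proves (A11).

#### Appendix A.3.4. Completing the Proof

Let $\theta\le1/2$. By (A10), (A11) and the choice of $J$, for large $n$,

$$-2L\,\mathbf{Cov}[A,C]\ge\frac{\mathbf EA^2}{1-\epsilon}-o(1)\ge\mathbf EA^2\ge\mathbf E(A-c_0U)^2.$$

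Let $\theta>1/2$. Since $p_{\max}\ge\theta$,

$$\mathbf P[k<J]\le n^J(1-\theta)^{n-J}\le(1-\theta)e^{-\Omega(n)}.$$

With (A9), this gives $L\,\mathbf{Cov}[A,C]\le O(1-\theta)$. Convexity of $F$ gives $0\le A_1-c_0\le F(0)(1-C_J/(n)_J)$. The right side has mean $F(0)(1-P_J)=O(1-\theta)$. Therefore the bounded nonnegative variable

$$A-c_0U=(A_1-c_0)+A_2+c_0(1-U)$$

has second moment $O(1-\theta)$. Both claims made after (A6) follow. Letting $\epsilon\to0$ completes the proof of Theorem 1. □

### Appendix A.4. Proof of Theorem 2

We may assume that $n$ is large. Let $(\tau,T)$ have gain $\kappa$.

#### Appendix A.4.1. Reduction to One Coin

Give symbol $1$ probability $a$, and spread the remaining mass uniformly. Then $\theta=a^d+\omega(1-a)^d$, where $\omega=(K-1)^{1-d}\le n^{1-d}$. The identities of the other symbols act as independent randomization.

Let $S_t$ count the ones among the first $t$ samples. Put

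$$u_t=\frac{(S_t)_d}{(t)_d},\qquad t_0=\lceil n/4\rceil,\qquad\sigma=\max(\tau,t_0),\qquad\pi(da)=\frac{da}{a^d(1-a)}.$$

Also put $v(a)=\mathbf{Var}_a[u_n]$ and $V=\int_0^1v\,d\pi$. Proposition 1 gives $\mathbf{Var}[U]\le v(a)+O(\omega(1-a)n^{-d})$. For $a\ge1/n$ we have $v(a)=O(a^{2d-1}(1-a)/n)$.

Let $T'=T-\omega(1-S_{t_0}/t_0)^d$. The subtracted term estimates $\omega(1-a)^d$ with mean squared error $O(\omega^2a(1-a)/n)$. For $a\ge1/n$, the Cauchy–Schwarz inequality gives

$$\mathbf E_a(T'-a^d)^2\le(1-\kappa)v(a)+O\big(\omega(1-a)(n^{-d}+a^d/n)\big).$$

Hence

$$\int_{1/n}^1\mathbf E_a(T'-a^d)^2\,d\pi\le(1-\kappa)V+O(\omega/n).\tag{A13}$$

#### Appendix A.4.2. Replacing the Estimator by $u_\sigma$

We show that

$$I:=\int_0^1\mathbf E_a(u_\sigma-a^d)^2\,d\pi\le\int_{1/n}^1\mathbf E_a(T'-a^d)^2\,d\pi+O(n^{-d-1}).\tag{A14}$$

Consider outcomes with $\sigma=t$ and $S_t=k$.

If $k=t$, then $T'=1=u_t$, because the error at $a=1$ is zero. These outcomes contribute at most $\int_0^{1/n}a^{t_0}d\pi$ more to $I$ than to the integral on the right, which is negligible.

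Outcomes with $k<d$ contribute at most $\int a^{2d}\,\mathbf P_a[S_{t_0}<d]\,d\pi=O(n^{-d-1})$ to $I$.

For $d\le k<t$, the posterior $\Pi$ is $\mathrm{Beta}(k-d+1,t-k)$. Under it, $a^d$ has mean $u_t$ and second moment $O(u_t^2)$. Decompose the variance of $a^d$ according to whether $a\ge1/n$. This gives

$$\mathbf{Var}_\Pi[a^d]\le\mathbf E_\Pi[(T'-a^d)^2;\,a\ge1/n]+\mathbf E_\Pi[a^{2d}+O(u_t^2);\,a<1/n].$$

The sequence $(u_t)$ is a reverse martingale. For $a<1/n$, Doob's inequality gives $\mathbf E_au_\sigma^2\le4\mathbf E_au_{t_0}^2=O(a^dn^{-d})$. So the last term contributes $O(n^{-d-1})$ in total, which proves (A14).

#### Appendix A.4.3. Replacing the Stopping Time by $n$

Let

$$r_t(k)=\int_0^1\Big(\frac{(k)_d}{(t)_d}-a^d\Big)^2a^k(1-a)^{t-k}\,d\pi.$$

Then

$$\binom tk\big(r_t(k)-r_{t+1}(k)-r_{t+1}(k+1)\big)=\frac{d^2(k)_{d-1}}{(t+1)(t+1)_{d+1}}.\tag{A15}$$

Indeed, for $d\le k<t$ the bracket is the mass $\mathrm B(k-d+1,t-k)$ times the predictive variance of $u_{t+1}$. The two values of $u_{t+1}$ differ by $d(k)_{d-1}/(t+1)_d$, and the larger has predictive probability $(k-d+1)/(t-d+1)$. For $k<d-1$ the bracket is zero. For $k=d-1$ and $k=t$, only one successor changes the estimate. That successor has mass $1/(t-d+1)$, and (A15) again follows.

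Write $(k)_{d-1}=\sum_{j=0}^{d-1}\alpha_j(k+j)_j$, where $\alpha_{d-1}=1$. Define

$$w_t(a)=\frac{d^2}{(t+1)_{d+1}}\sum_{j=0}^{d-1}\alpha_j(t+j+1)_j\,a^j,\qquad W_t(a)=\sum_{i\ge t}w_i(a).$$

By the beta integral, the right side of (A15) equals $\int_0^1\mathbf P_a[S_t=k]\,w_t(a)\,da$.

Multiply (A15) by $\mathbf P[\sigma\le t\mid S_t=k]$, which does not depend on $a$. Sum over $k$ and over $t\ge t_0$. The left side telescopes to $I$, since $\int\mathbf{Var}_a[u_t]\,d\pi=O(1/t)$. Doing the same for the constant stopping time $n$, we obtain

$$I=\int_0^1\mathbf E_aW_\sigma(a)\,da,\qquad V=\int_0^1W_n(a)\,da\sim\frac dn.$$

The coefficient of $a^j$ in $w_t$ is a rational function of $t$ of degree at most $j-d-1$. Consequently, for $ta\ge1$ and up to factors $1+O(1/(ta))$,

$$W_t=\frac{d^2a^{d-1}}t,\qquad w_t=\frac{d^2a^{d-1}}{t^2},\qquad w_t-w_{t+1}=\frac{2d^2a^{d-1}}{t^3}.$$

Let $a\ge D/n$, for a large constant $D$. Then $W_t$ is convex and decreasing on $t\ge t_0$, and $W_{t_0}\ge W_n+nw_n$. Hence $W_\sigma\ge W_n-(\tau-n)w_n$, whether or not $\tau\ge t_0$. As $\mathbf E_a\tau\le n$, we get $\mathbf E_aW_\sigma\ge W_n$.

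For $a<D/n$ and $t\ge t_0$, we have $|W_t(a)|=O(n^{-d})$. Therefore $I\ge V-O(n^{-d-1})$. Together with (A13) and (A14), this gives $\kappa V=O(n^{-d-1}+\omega/n)$, and the theorem follows. □

### Appendix A.5. Proof of Theorem 3

Put $M=\binom nd$, $Y=MU$, $\mu=M\theta$ and $\sigma^2=\mathbf{Var}[Y]$. Take $T=U+\alpha W$, where

$$W=2-U-\frac{\ln(1+Y)}{\ln(1+M)},\qquad\alpha=\frac c{(M+K^{d-1})\ln(1+M)},$$

and $c>0$ is small. Concavity gives $0\le W\le2(1-U)$. Moreover,

$$\mathbf{Var}[U]-\mathbf E(T-\theta)^2=2\alpha\mathbf{Var}[U]+\frac{2\alpha\,\mathbf{Cov}[\ln(1+Y),Y]}{M\ln(1+M)}-\alpha^2\mathbf EW^2.\tag{A16}$$

The covariance is nonnegative. If $\theta>1/2$, then $\mathbf EW^2\le4(1-\theta)\le8M\mathbf{Var}[U]$. So (A16) is at least $\alpha\mathbf{Var}[U]$.

Let $\theta\le1/2$, so that $p_{\max}\le2^{-1/d}$. The terms $j=d$ and $j=2$ in Proposition 1 give $\sigma^2\ge\mu/2$ and $\sigma^2=\Omega(n^{2d-2}P_{2d-2})$.

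Condition on $X_1=\dots=X_d$. The common value is $x$ with probability $p_x^d/\theta\le1$. Write $Y=Y'+Y''$, where $Y'$ counts the collisions among the other $n-d$ samples. Then:

- $\mathbf{Var}[Y']\le\sigma^2$, by Proposition 1;
- $(\mathbf EY'-\mu)^2=O(n^{2d-2}\theta^2)=O(\sigma^2)$;
- given $x$, the second moment of $Y''$ is $O(1+(np_x)^{2d-2})$, which averages to $O(1+\sigma^2)$.

By symmetry,

$$\mathbf E[(Y-\mu)^2Y]=\mu\,\mathbf E[(Y-\mu)^2\mid X_1=\dots=X_d]=O((1+\mu)\sigma^2).$$

The Cauchy–Schwarz inequality now gives

$$\mathbf{Cov}[\ln(1+Y),Y]\ge\mathbf E\frac{(Y-\mu)^2}{1+Y+\mu}\ge\frac{\sigma^4}{\mathbf E[(Y-\mu)^2(1+Y+\mu)]}=\Omega\Big(\frac\mu{1+\mu}\Big).$$

Since $\theta\ge K^{1-d}$, we have $\mu/(1+\mu)\ge M/(M+K^{d-1})$. For small $c$, the middle term of (A16) therefore exceeds $4\alpha^2\ge\alpha^2\mathbf EW^2$. Thus $T$ has gain $\alpha$. □
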